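# MINIMAX RATES FOR ESTIMATING SUPPORTS WITH CORNERS, IN ANY DIMENSION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We determine how much accuracy is lost, in Hausdorff distance, when the support of a distribution has edges and corners. The support is assumed to consist of a bounded number of nondegenerate curved simplices of Hölder smoothness $\beta>1$, meeting without cusps. Its edges may be convex, concave or arbitrarily flat. The $n$ data are observed without noise, from a density bounded away from zero. For solid supports in $d\ge2$ dimensions the minimax rate is shown to be
$$(n^{-1}\log n)^{\beta/(\beta+d-1)}+n^{-2^{d-1}/(2^d-1)} .$$
Thus corners leave the rate unchanged if and only if $\beta\le(d-1)/(1-2^{1-d})$, a threshold which equals 2 in the plane and 8/3 in space. We also find the exact rates for supports of lower dimension, and show that the smooth rate is restored for every $\beta$ when nearly flat edges are excluded. The upper bounds rest on a sharp inequality between Hausdorff distance and volume, for two sets with unrelated curved triangulations. The estimator uses knowledge of the regularity class, and we do not give an efficient algorithm for it.

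KEYWORDS. Boundary, corner, curved triangulation, edge, Hausdorff distance, manifold estimation, minimax rate, support.

SHORT TITLE. Supports with corners.

## 1. Introduction

A smooth support boundary can be located far more accurately than the spacing of the data would suggest, because information can be pooled along it. Near a corner this is less clear. The adjoining pieces of boundary have to be estimated from some distance away and extrapolated, and one must then decide where each piece hands over to the next.

Cheng and Hall (2006) carried out this programme in the plane. For a fixed boundary, having bounded curvature between finitely many corners, their tracking method attains the rate $(n^{-1}\log n)^{2/3}$, which is optimal even without corners. They remarked, without proof, that the method extends to $d\ge3$ dimensions. Their work raises a general question. Can a piecewise smooth support always be estimated as well as a smooth one, uniformly over the positions and angles of its corners? If not, what is the best rate?

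We answer this question for supports built from a bounded number of nondegenerate curved simplices of class $C^\beta$, $\beta>1$, without cusps, when the sampling density is bounded below. For solids in $\mathbb R^d$, $d\ge2$, the minimax Hausdorff risk is of exact order
$$(n^{-1}\log n)^{\beta/(\beta+d-1)}+n^{-2^{d-1}/(2^d-1)} . \tag{1.1}$$
The first term is the rate for smooth boundaries. The second is due to corners, and no amount of smoothness of the pieces reduces it. The case $d=\beta=2$ treated by Cheng and Hall lies exactly at the threshold between the two. Taking $\beta=2$ in (1.1) confirms, uniformly over our class, the rate that they announced for $d\ge3$.

The second term has a geometric explanation. Two nearly tangent faces can cross twice, and the boundary can pass from one to the other at either crossing. The two resulting sets differ by a sliver of thickness $\delta$ and width $\delta^{1/2}$. The two candidate edges can themselves cross twice, which limits the length of the sliver to $\delta^{1/4}$, and so on. The final volume is $\delta^{1+1/2+\dots+2^{1-d}}$, and equating this to $1/n$ gives the second term. Most of our work goes into proving that no arrangement of faces, edges and vertices is worse. The same argument gives exact rates for piecewise smooth surfaces and branched complexes of any codimension.

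Our aim is to identify the rate. Unlike tracking, the estimator is defined by a global optimisation. It estimates the set and its boundary, and does not attempt to count corners, which in our class may be arbitrarily flat.

Without smoothness assumptions the standard Hausdorff rate is $(n^{-1}\log n)^{1/d}$; see Dümbgen and Walther (1996) and Cuevas and Rodríguez-Casal (2004). Korostelev and Tsybakov (1993) developed the theory for smooth boundaries. Smooth closed manifolds were treated by Genovese, Perone-Pacifico, Verdinelli and Wasserman (2012), Kim and Zhou (2015) and Aamari and Levrard (2019), and $C^2$ manifolds with $C^2$ boundary by Aamari, Aaron and Levrard (2023). These models exclude corners. Aamari and Berenfeld (2024) studied unions of smooth immersed manifolds, which may cross one another. Piecewise smooth boundaries have also been considered under integrated losses, for example by Imaizumi and Fukumizu (2019) and Kim and Ohn (2026). Such losses do not register the slivers described above.

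The first step of the sliver construction has a precedent in approximation theory. Aràndiga, Cohen, Donat and Dyn (2005) observed that a univariate function with a weak kink can be recovered from grid values only to second order, and showed that the full order returns when the kink is strong enough. Our criterion is related to maximal spacings (Janson, 1987), and its weighting is in the spirit of multiscale testing (Dümbgen and Spokoiny, 2001). Blow-ups and boundaries modulo 2 are standard tools of geometric measure theory (Federer, 1969).

## 2. Methodology

*2.1. Overview.* We observe independent points $\mathcal X=\{X_1,\dots,X_n\}$ from a distribution with $k$-dimensional support $S\subset\mathbb R^d$. A plausible candidate for $S$ should contain all the data, and should have no large empty region. The regions that matter are very thin and follow the curved edges of the candidate, so we define them in the candidate's own coordinates. The estimator is the candidate whose largest empty region, suitably weighted, is smallest.

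*2.2. Meshes.* A $k$-dimensional *mesh* $K$ consists of a nonempty finite simplicial complex, all of whose maximal simplices have dimension $k$, and a continuous injection $\Phi$ of the complex into $\mathbb R^d$. We realise the complex as a subcomplex of a regular simplex with unit edges. The image of a closed $j$-simplex is a *$j$-face*, and the image $S$ of the whole complex is the *support*.

Let $\partial K$ be the set of $(k-1)$-faces that lie in an odd number of $k$-faces, and let $\partial S$ be their union. This is the topological boundary when $k=d$, and the usual boundary when $S$ is a manifold.

*2.3. Cells and their weights.* Each ordering of the vertices of a $k$-face gives a barycentric chart $\phi$ from $\Delta=\{\lambda\in[0,1]^k:\sum\lambda_a\le1\}$ onto that face. A *cell* is a set $\phi(Q)$, where
$$Q=\prod_{a=1}^k\big[\,l_a2^{-\nu_a},(l_a+1)2^{-\nu_a}\big]\subset\Delta$$
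and $l_a,\nu_a$ are nonnegative integers. Write $|Q|$ for the volume of $Q$, and put
$$w(Q)=1+\min\Big\{\sum_a\nu_a,\ \sum_al_a+\sum_{a<k}|\nu_{a+1}-2\nu_a|\Big\}. \tag{2.1}$$
Most cells have weight of order $\log(1/|Q|)$. Those that sit at a vertex and have the proportions of the slivers in section 1 have bounded weight. This is what avoids a logarithm in the second term of (1.1).

*2.4. The estimator.* Let $\Lambda(K)$ be the supremum of $|Q|/w(Q)$ over the cells of $K$ that contain no point of $\mathcal X$. Given a class $\mathcal M$ of meshes, let $\widehat K$ minimise $\Lambda$ over the members of $\mathcal M$ whose supports contain $\mathcal X$. Our estimator $\widehat S$ is the support of $\widehat K$.

The classes below are compact under uniform convergence of $\Phi$. The constraint is closed, and $\Lambda$ is lower semicontinuous in $(K,\mathcal X)$. Hence the minimum is attained, and a minimiser can be chosen measurably (Brown and Purves, 1973).

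## 3. Theoretical properties

*3.1. Regularity conditions.* For $\gamma>0$, let $l$ be the largest integer strictly less than $\gamma$. The $C^\gamma$ norm is the maximum of the supremum norms of the derivatives of orders $0,\dots,l$, and the Hölder constant, with exponent $\gamma-l$, of the $l$th derivative. Given $\beta>1$ and $L$, we assume that

> $K$ has at most $L$ vertices, $\Phi$ has $C^\beta$ norm at most $L$ on each simplex, and $|\Phi(a)-\Phi(b)|\ge|a-b|/L$ for all points $a,b$ of the complex. $\quad(\mathrm C_K)$

The last requirement excludes cusps and collapsing faces. It imposes no convexity, and $S$ need not be connected or a manifold. Of the data we assume that

> their common distribution is concentrated on $S$, and has a density $f\ge f_0>0$ there with respect to $k$-dimensional Hausdorff measure. $\quad(\mathrm C_f)$

We treat two models.

**Model I.** Here $2\le k\le d$, and $\mathcal M$ is the class of all meshes satisfying $(\mathrm C_K)$. Put $m=k-1$ and $\iota=1$.

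**Model II.** Here $1\le k<d$, and $\mathcal M$ is the class of meshes satisfying $(\mathrm C_K)$ and $\partial K=\emptyset$. Closed piecewise smooth surfaces are examples. Put $m=k$ and $\iota=0$.

In both models, define
$$\kappa_1=\iota+m/\beta,\qquad \kappa_2=\iota+1-2^{-m}.$$

The next condition excludes nearly flat edges, and is assumed only where stated. It refers to the $m$-faces of $\partial K$ in Model I, and of $K$ in Model II.

> If two such faces share an $(m-1)$-face then, at each point of it, either their tangent planes make an angle of at least $1/L$, or the two faces, written as graphs over a common tangent plane, have the same derivatives of all orders less than $\beta$. $\quad(\mathrm C_A)$

The second alternative allows a smooth piece to be subdivided.

*3.2. Main results.* Write $d_H$ for Hausdorff distance, with $d_H(\emptyset,\emptyset)=0$ and $d_H(\emptyset,E)=\infty$ for nonempty $E$. Constants $c,C>0$ depend only on $d,k,\beta,L$ and $f_0$.

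**Theorem 3.1.** *In either model, if the true mesh lies in $\mathcal M$ and $(\mathrm C_f)$ holds, then for $n\ge2$,*
$$E\,d_H(\widehat S,S)\le C\big\{(n^{-1}\log n)^{1/\kappa_1}+n^{-1/\kappa_2}\big\}. \tag{3.1}$$
*The same bound holds for $E\min\{1,d_H(\partial\widehat S,\partial S)\}$. If the true mesh also satisfies $(\mathrm C_A)$, the term $n^{-1/\kappa_2}$ may be omitted.*

**Theorem 3.2.** *In either model, if $L$ is sufficiently large and $f_0$ sufficiently small, then for all large $n$,*
$$\inf_{\widetilde S}\ \sup\ E\,d_H(\widetilde S,S)\ge c\big\{(n^{-1}\log n)^{1/\kappa_1}+n^{-1/\kappa_2}\big\}.$$
*The infimum is over all estimators, and the supremum is over meshes in $\mathcal M$ and densities satisfying $(\mathrm C_f)$. The first term remains a lower bound when $(\mathrm C_A)$ is imposed.*

Model I with $k=d$ gives (1.1). In Model II the minimax rate is
$$(n^{-1}\log n)^{\beta/k}+n^{-2^k/(2^k-1)}.$$
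In both models the smooth rate is uniformly attainable exactly when $\beta\le m/(1-2^{-m})$. The estimator does not need to know $f_0$, or whether $(\mathrm C_A)$ holds. Theorem 3.1 is also valid for a Poisson process of intensity $nf$, since its proof uses only the probabilities that cells are empty.

Theorem 3.1 will be deduced from the following deterministic result.

**Theorem 3.3.** *In either model, let $K,K'\in\mathcal M$ have supports $S,S'$, and put $\delta=d_H(S,S')$. Then $\min\{1,d_H(\partial S,\partial S')\}\le C\delta$. If $\delta>0$, one of the two meshes has a cell $\phi(Q)$ that is disjoint from the support of the other and satisfies*
$$|Q|\ge c\min(\delta^{\kappa_1},\delta^{\kappa_2}),\qquad \frac{|Q|}{w(Q)}\ge c\min\Big\{\frac{\delta^{\kappa_1}}{\log(2+1/\delta)},\ \delta^{\kappa_2}\Big\}. \tag{3.2}$$
*If $K$ satisfies $(\mathrm C_A)$, then $\delta^{\kappa_2}$ may be omitted from both minima.*

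In particular, for solids satisfying $(\mathrm C_K)$,
$$\operatorname{vol}(S\,\triangle\,S')\ge c\,d_H(S,S')^{\max\{1+(d-1)/\beta,\ 2-2^{1-d}\}}.$$
The examples in section 4 show that this exponent cannot be reduced. No relation between the two meshes is assumed, and their faces may overlap in arbitrarily thin regions.

## 4. Illustration, and proof of Theorem 3.2

For solids the threshold and the limiting rate are as follows.

| $d$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| largest $\beta$ giving the smooth rate | $2$ | $8/3$ | $24/7$ | $64/15$ |
| rate for all larger $\beta$ | $n^{-2/3}$ | $n^{-4/7}$ | $n^{-8/15}$ | $n^{-16/31}$ |

Both of our examples have the form
$$V(g)=\{z\in[-1,1]^{m+1}:z_{m+1}\le g(z_1,\dots,z_m)\}.$$
The support is $V(g)$ in Model I and its boundary in Model II, embedded in $\mathbb R^d$, and the distribution is uniform.

*4.1. Nested slivers.* Let $\omega>0$ be small and $\epsilon\in\{0,1\}$. On the cube define, recursively,
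$$P_0=\omega,\quad P_a=\tfrac14z_a(z_a-P_{a-1}),\qquad g_0^\epsilon=\epsilon\omega,\quad g_a^\epsilon=P_a\,I(z_a>g^\epsilon_{a-1}).$$
These functions depend only on $z_1,\dots,z_a$, and $|P_a|\le\frac12$. Since $g^\epsilon_{a-1}$ equals $0$ or $P_{a-1}$, the polynomial $P_a$ vanishes where the indicator switches. Hence each $g_a^\epsilon$ is Lipschitz, uniformly in $\omega$.

The recursion $z_a=x_a+(1-|x_a|)\,g^\epsilon_{a-1}(z)$ defines a uniformly bi-Lipschitz map $x\mapsto z$ of the cube onto itself. Under it, $z_a>g_{a-1}^\epsilon$ is equivalent to $x_a>0$. The map is therefore polynomial on each closed orthant, with bounded degree and coefficients, and it takes $\{x_{m+1}\le0\}$ onto $V(g_m^\epsilon)$. A fixed triangulation of this half cube, subordinate to the orthants, now gives meshes in $\mathcal M$ when $L$ is large.

By induction, $g_a^0$ and $g_a^1$ differ only on
$$\mathcal E_a=\{z_b\text{ lies between }0\text{ and }P_{b-1},\text{ for all }b\le a\},$$
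and in the interior of $\mathcal E_a$ they differ by $|P_a|$. There $|P_a|\le\omega^{2^a}$, so $\mathcal E_m$ has $m$-volume at most $\omega^{2^m-1}$. At the point where $z_b=P_{b-1}/2$ for every $b$, $|P_m|$ is a constant multiple of $\delta=\omega^{2^m}$.

The two supports are thus at Hausdorff distance at least $c\delta$, while the two distributions are at total variation distance at most $C\delta^{\kappa_2}$. Choose $\omega$ so that $Cn\delta^{\kappa_2}=\frac12$. The two samples can then be coupled to agree with probability at least $\frac12$, which gives the lower bound $cn^{-1/\kappa_2}$.

*4.2. Smooth perturbations.* This argument is standard. Let $\chi$ be a smooth odd function supported in the unit ball, with $\sup|\chi|=1$. Take $M$ disjoint balls of radius $h$ in $[-\frac12,\frac12]^m$, with centres $c_j$, where $M$ is of order $h^{-m}$. Put
$$g(\eta)=\sum_j\epsilon_jh^\beta\chi\{(\eta-c_j)/h\},$$
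where the $\epsilon_j$ are independent random signs. The map $(\eta,x)\mapsto(\eta,x+(1+x)g(\eta))$, for $-1\le x\le0$, gives meshes that satisfy $(\mathrm C_K)$ and $(\mathrm C_A)$ for large $L$.

The cylinder $\{|\eta-c_j|\le h,\ |z_{m+1}|\le h^\beta\}$ has a probability $p$, of order $h^{\beta\kappa_1}$, which does not depend on the signs. Outside this cylinder the distribution does not depend on $\epsilon_j$. If $h^{\beta\kappa_1}$ is a small multiple of $n^{-1}\log n$, then $M(1-p)^n\to\infty$. The events that different cylinders are empty are negatively correlated, so by Chebyshev's inequality some cylinder is empty with probability tending to 1. Given the data, the sign of the first empty cylinder is uniform and independent of the other signs. Changing it moves the support by at least $ch^\beta$. This gives the first term, and completes the proof of Theorem 3.2.

## 5. Proofs of Theorems 3.1 and 3.3

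*5.1. Conventions, and outline of proof.* Suppose (3.2) is false. Then there is a sequence of pairs $(K,K')$ for which it fails with $c=\epsilon$, where $\epsilon\to0$. Until the end of section 5.6, points, scales and functions depend on the suppressed index of this sequence. Limits are taken along a fixed free ultrafilter, and statements are understood to hold on a set of indices belonging to it. Thus bounded sequences converge, and choices from finite sets may be treated as fixed. Open sets and cubes in rescaled coordinates are always fixed.

Write $a\lesssim b$ or $a=O(b)$ if $\lim a/b<\infty$. Write $a\ll b$ if the limit is zero, and $a\asymp b$ if $a\lesssim b\lesssim a$. Exactly one of $a\ll b$ and $a\gtrsim b$ holds. A bound that holds for every sequence of points from a given set holds uniformly on that set.

Let $x_0$ be a point of one support at distance $\delta$ from the other. If $\delta\gtrsim1$, the ball of radius $\delta/2$ about $x_0$ contains a cell with sides $\asymp1$, a contradiction. So $\delta\ll1$. Choose $\theta\ll1$ such that
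$$\theta^k\gg\epsilon,\qquad\theta\ge1/\log(1/\delta).$$
We shall obtain a contradiction by finding a cell that satisfies (3.2) with $c\gtrsim\theta^k$.

Call a face *local* if its distance from $x_0$ is $\ll1$. All points considered below are within $o(1)$ of $x_0$, so only local faces matter. Each local face has a limiting tangent plane. Let $\pi_j$ denote projection onto the first $j$ coordinates, and rotate so that, for every $j$, $\pi_j$ is injective on the limiting plane of every local $j$-face.

Extend $\Phi$ beyond the simplex (Stein, 1970, Chapter VI), apply the inverse function theorem and cut off. This shows that, within a fixed distance of $x_0$, a local $j$-face $\sigma$ lies in the image of a map
$$G_\sigma(\eta)=(\eta,g_\sigma(\eta)),\qquad\eta\in\mathbb R^j,$$
where $g_\sigma$ is bounded in $C^\beta(\mathbb R^j)$. We write $\pi$ for $\pi_j$ when discussing $j$-faces.

A *$j$-chain* $A$ is a set of local $j$-faces of one mesh, identified with its union when convenient. Its boundary $\partial A$ is the set of local $(j-1)$-faces lying in an odd number of members of $A$. The boundary of a 0-chain is empty, and $\partial\partial A=\emptyset$ always.

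The proof is an induction on $j$. Two $j$-chains that differ by a distance $\ell$ may do so over a disc of radius about $\ell^{1/\beta}$, as smooth sets would. If not, we show that there is a scale $r\gtrsim\ell^{1/2}$ at which they switch between the same two sheets along different edges. Grouping faces by their derivatives of order two and higher then produces two $(j-1)$-chains that differ by $r$. Sections 5.2–5.5 carry out this induction, section 5.6 converts its outcome into a cell, and section 5.7 derives Theorem 3.1.

*5.2. Blow-ups.* Let $r\ll1$. The *blow-up* $\bar E$ of a set $E$ at $(y,r)$ is the set of finite limits of $(z-y)/r$ with $z\in E$. A face is *near* if its distance from $y$ is $\lesssim r$. Each mesh has the following properties.

(B1) The near faces, if there are any, are those containing a certain face $\mu$. For each of them $\bar\sigma=v+\Gamma_\sigma$. Here the *apex* $v$ is any point of $\bar\mu$, and $\Gamma_\sigma$ is a convex polyhedral cone of the same dimension as $\sigma$, depending only on $\sigma$ and $\mu$. For faces $\sigma,\sigma^*$ of the same mesh, $\bar\sigma\cap\bar\sigma^*=\overline{\sigma\cap\sigma^*}$.

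(B2) Suppose $r\ll R\ll1$, and all faces that are not near are at distance $\gtrsim R$ from $y$. Then, in a neighbourhood of the origin, the blow-up of $\sigma$ at $(y,R)$ equals $\Gamma_\sigma$ if $\sigma$ is near, and is empty otherwise.

(B3) If $(\eta-\pi y)/r$ converges to an interior point of $\pi\bar\sigma$, then $G_\sigma(\eta)\in\sigma$.

(B4) For a chain $A$, the set $\overline{\partial A}$ is determined by the set $\bar A$, in a way that does not involve the mesh and commutes with translations.

To verify these, take a point of the support within $O(r)$ of $y$. Let $\mu$ be spanned by the vertices at which its barycentric coordinates are $\gg r$. By $(\mathrm C_K)$, its distance from any face is comparable with the sum of its coordinates at vertices outside that face. This identifies the near faces. It also shows that, in (B2), the coordinates at the vertices of $\mu$ are $\gtrsim R$.

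On each near simplex the rescaled map $\Phi$ converges in $C^1$ to an affine map on the tangent cone along $\mu$. By $(\mathrm C_K)$ the limit is injective on the union of these cones. This gives (B1)–(B3).

For (B4), let $A$ be a $j$-chain. Off a set of dimension $j-2$, the $j$-dimensional density of $\bar A$ is half an odd integer on $\overline{\partial A}$, and an integer elsewhere. This determines $\overline{\partial A}$.

The first assertion of Theorem 3.3 follows at once. Were it false, then along some sequence a point $z$ of one boundary would be at distance at least $r$ from the other, where $\delta\ll r\ll1$. The supports would have the same blow-up at $(z,r)$ and their boundaries would not, contrary to (B4) with $z$ in place of $x_0$.

*5.3. Configurations and lenses.* Call a function $F$ on $\mathbb R^j$ *almost polynomial* if it is a polynomial of bounded degree plus a term that tends to zero uniformly on bounded sets. Dividing by the largest coefficient and taking limits gives the following fact.

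(P) If $F$ is almost polynomial and $|F|\gtrsim M\gtrsim1$ at some bounded point, then every nonempty open set contains a cube on which $|F|\gtrsim M$.

This may be applied to finitely many functions in succession.

A *gauge of range $H$* is a function $q=\varphi/s$, where $\varphi$ is bounded in $C^\gamma$ for a fixed $\gamma\in(0,\beta]$, and $s\gg H^\gamma$. It remains a gauge after composition with a map whose derivative is bounded in $C^{\beta-1}$. By Taylor's theorem it becomes almost polynomial after an affine substitution whose linear part has norm $\lesssim H$. It changes by $o(1)$ over distances $O(H^\beta)$, because $\beta\min(\gamma,1)\ge\gamma$. Gauges will record the places where faces separated at earlier stages of the induction remain separated.

Consider $j$-chains $A$ of $K$ and $B$ of $K'$, a point $x$, scales $\ell\ll H\le\theta$ with $\ell$ at most a fixed positive power of $\delta$, and a finite set $\mathcal Q$ of gauges of range $H$ on $\mathbb R^d$. Call a point $z$ *live* if $|z-x|\lesssim H$ and, for each $q\in\mathcal Q$, there is a vector $\zeta$ with $|\zeta|\lesssim\ell$ and $|q(z+\zeta)|\gtrsim1$. A point within $O(\ell)$ of a live point is live. We say that $(A,B,x,\ell,H,\mathcal Q)$ is a *$j$-configuration* if:

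(D1) $x$ is live, and at $(x,\ell)$ we have $\bar A\ne\bar B$ but $\overline{\partial A}=\overline{\partial B}$;

(D2) every live point of either chain is within $O(\ell)$ of the other chain.

Put $h=\min(H,\theta\ell^{1/\beta})$, so that $\ell\ll h$ and $h^\beta\ll\ell$.

Next, let $\sigma_i\subset\dots\subset\sigma_j$ be a flag of local faces, with $\dim\sigma_a=a$ and $0\le i\le j$. Given a centre $\eta^0\in\mathbb R^i$ and sides $s_1,\dots,s_j$, define coordinates on $\mathbb R^j$ by
$$t_a=\frac{\eta_a-\eta^0_a}{s_a}\quad(a\le i),\qquad t_a=\frac{\eta_a-G^a_{\sigma_{a-1}}(\eta_1,\dots,\eta_{a-1})}{s_a}\quad(a>i), \tag{5.1}$$
where $G^a$ is the $a$th component of $G$. Write $\eta=\Psi(t)$. If all sides are $\lesssim H$, a gauge of range $H$ composed with $\Psi$ is almost polynomial.

A *lens* for a $j$-configuration consists of two flags $\sigma_i\subset\dots\subset\sigma_j\in A$ and $\tau_i\subset\dots\subset\tau_j\in B$, a common centre and sides, giving charts $\Psi$ and $\Psi'$, and a nonempty open set $U\subset\mathbb R^j$, with the following properties.

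(L1) If $\lim t\in U$, then $G_{\sigma_j}\Psi(t)\in\sigma_j$ and $G_{\tau_j}\Psi(t)\in\tau_j$, and both points are live.

(L2) $(G_{\tau_j}-G_{\sigma_j})\circ\Psi/\ell$ converges locally uniformly on $U$ to a continuous, nowhere vanishing function, called the *displacement*.

(L3) $\Psi'^{-1}\circ\Psi$ converges locally uniformly on $U$ to a continuous map.

(L4) All sides are at most $H$. With $s_{j+1}=\ell$, we have $s_1=\dots=s_i\gg s_{i+1}\gg\dots\gg s_{j+1}$. If $i<j$, then $\beta>2$ and
$$s_{a+1}^{1/2}\lesssim s_a\le s_{a+1}^{1/\beta}\qquad(i<a\le j).$$
If $i\ge1$, then
$$s_1=\min\Big\{H,\ \theta s_{i+1}^{1/\beta},\ \min_{i<a\le j}\theta\,(s_{a+1}/s_a^2)^{1/(\beta-2)}\Big\}.$$

The map in (L3) adds to each coordinate a function of the preceding ones. Its inverse therefore converges as well, so the roles of the two flags may be interchanged.

Since $\Psi^{-1}$ has Lipschitz constant $\lesssim1/s_j$, each point in (L1) is the centre of a disc of radius $\asymp s_j$ in its face. Hence

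> each point in (L1) is at distance $\gtrsim s_j$ from every face of its own mesh that does not contain $\sigma_j$ (respectively $\tau_j$). $\quad(5.2)$

When $j=0$ this holds with $s_0=1$.

**Proposition 5.1.** *Every configuration has a lens.*

*5.4. Local structure.* Fix a $j$-configuration with $j\ge1$. For faces in the disjoint union $A\cup B$, put
$$\|\sigma-\tau\|_{y,r}=\sup\{|G_\sigma(\eta)-G_\tau(\eta)|:|\eta-\pi y|\le r\}.$$
If $r\lesssim h$, the function $(G_\sigma-G_\tau)(\pi y+rt)/\ell$ is almost polynomial in $t$, of degree less than $\beta$. The remainder tends to zero together with its derivatives of order less than $\beta$.

Call $\sigma$ *live at* $(y,r)$ if $G_\sigma(\eta)$ is live for some $\eta$ within $O(r)$ of $\pi y$. A *patch of size $r$* is a set $G_\sigma(D)\subset\sigma$, where $\sigma$ belongs to one chain and $D$ is a ball of radius $\asymp r$, all of whose points are live and at distance $\gtrsim\ell$ from the other chain. It is a *patch at* $(y,r)$ if it lies within $O(r)$ of $y$. A patch contains patches of all smaller sizes.

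**Lemma 5.2.** *Let $\ell\lesssim r\lesssim h$, let $\sigma\in A$ be live at $(y,r)$, and take blow-ups at $(y,r)$.*

*(a) If there is no patch at $(y,r)$, then $\bar\sigma$ is covered by the sets $\bar\tau$ with $\tau\in B$ and $\|\sigma-\tau\|_{y,r}\ll\ell$.*

*(b) If $r\gg\ell$, then $\bar\sigma$ is covered by the sets $\bar\tau$ with $\tau\in B$ and $\|\sigma-\tau\|_{y,r}\lesssim\ell$.*

*The same holds with $A$ and $B$ interchanged.*

*Proof.* In (a) put $\ell'=\ell$. In (b) choose $\ell'\gg\ell$ exceeding neither $r$ nor any of the norms $\|\sigma-\tau\|_{y,r}$ that are $\gg\ell$. Suppose the covering fails. By (B3) there is an open set of $t$ for which $G_\sigma(\pi y+rt)$ lies in $\sigma$, at distance $\gtrsim r$ from all the listed faces.

For every other $\tau\in B$ we have $\|\sigma-\tau\|_{y,r}\gtrsim\ell'$. Apply (P) to these differences, and to the functions $q\{G_\sigma(\pi y+rt)+\zeta\}$ which witness that $\sigma$ is live. We obtain a cube over which the points of $\sigma$ are live and, since the graphs are Lipschitz, at distance $\gtrsim\ell'$ from $B$. In (a) this gives a patch, and in (b) it contradicts (D2). ∎

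Call two near members of $A\cup B$ *twins* at $(y,r)$ if $\|\sigma-\tau\|_{y,r}\ll\ell$. This is an equivalence relation, and if one member of a class is live at $(y,r)$ then all are. For a set $\mathcal F$ of faces, write $A_{\mathcal F}=A\cap\mathcal F$ and $B_{\mathcal F}=B\cap\mathcal F$.

**Lemma 5.3.** *Let $\ell\lesssim r\ll R\lesssim h$. Assume that every face of either mesh is at distance $\lesssim r$ or $\gtrsim R$ from $y$, and that there is no patch at $(y,R)$. Let $\mathcal F$ be a live twin class at $(y,r)$. Then both meshes have near faces. Writing $v,v'$ for their apexes at $(y,r)$, and $u=v'-v$, we have the following.*

*(a) $\bar B_{\mathcal F}=\bar A_{\mathcal F}+u$, and both sets lie in a $j$-plane $\Pi$ parallel to $u$.*

*(b) If $\bar A_{\mathcal F}\ne\bar B_{\mathcal F}$, there is a near face $\rho\in\partial A_{\mathcal F}$ such that $\bar\rho$ is not parallel to $u$.*

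*(c) For any near $\rho\in\partial A_{\mathcal F}$ with $\bar\rho$ not parallel to $u$, all live members of $A$ containing $\rho$ have their blow-ups in $\Pi$. If $r\gg\ell$ there are exactly two of them, $\sigma\in\mathcal F$ and $\sigma^*\notin\mathcal F$. Moreover, $(G_\sigma-G_{\sigma^*})(\pi y+rt)/\ell$ then converges to a nonzero polynomial that vanishes on $\pi\bar\rho$ and on $\pi(\bar\rho+u)$.*

*Proof.* Let $\sigma\in A_{\mathcal F}$. Apply Lemma 5.2(a) at $(y,R)$, and use (B2). The cone $\Gamma_\sigma$ is covered, near the origin and hence everywhere, by the cones of twins of $\sigma$ in $B$. The same is true with the chains interchanged, so $\bar A_{\mathcal F}-v=\bar B_{\mathcal F}-v'$. Twins have their blow-ups in a common plane, which contains $v$ and $v'$. This proves (a).

Suppose all faces of $\overline{\partial A_{\mathcal F}}$ are parallel to $u$. Then almost every line in $\Pi$ parallel to $u$ lies wholly inside or wholly outside $\bar A_{\mathcal F}$. Hence $\bar A_{\mathcal F}+u=\bar A_{\mathcal F}$, which proves (b).

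In (c), the plane of any live face containing $\rho$ contains $\bar\rho$ and, by (a), is parallel to $u$. It is therefore $\Pi$. By (B1) there is at most one such face on each side of $\bar\rho$. By parity exactly one of them, $\sigma$, belongs to $\mathcal F$.

Let $r\gg\ell$, and let $\mathcal D$ be the set of near $\tau\in A\cup B$ with $\|\sigma-\tau\|_{y,r}\lesssim\ell$. It is a union of live classes. Lemma 5.2(b) and part (a) give
$$\bar A_{\mathcal D}=\bar B_{\mathcal D}=\bar A_{\mathcal D}+u .$$
A cone that is invariant under translation by $u$ is invariant under all real multiples of $u$. Thus $\bar A_{\mathcal D}$ covers both sides of $\bar\rho$, and a second face $\sigma^*\in A_{\mathcal D}$ contains $\rho$. It lies in a class $\mathcal F^*\ne\mathcal F$.

The stated limit therefore exists and is a nonzero polynomial. It vanishes on $\pi\bar\rho$, because the two faces meet in $\rho$. By (a), $\bar\rho+u$ lies in $\bar B_{\mathcal F}\cap\bar B_{\mathcal F^*}$. By (B1), each of its points is a limit of points common to a twin of $\sigma$ and a twin of $\sigma^*$. So the polynomial vanishes on $\pi(\bar\rho+u)$ too. ∎

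*5.5. Proof of Proposition 5.1.* If $j=0$, each blow-up at $(x,\ell)$ has at most one point. By (D1) and (D2) each has exactly one, and the two are distinct. The corresponding vertices form a lens. Now let $j\ge1$, and assume the result for $j-1$.

**Step (i): Patches of size $h$.** Suppose there is a patch at $(y,h)$, in $\sigma\in A$ say. By Lemma 5.2(b), an open part of its blow-up lies in the interior of some $\bar\tau$, where $\tau\in B$ and $\|\sigma-\tau\|_{y,h}\lesssim\ell$. The rescaled difference converges to a polynomial, which does not vanish on that part. This gives a lens with $i=j$ and all sides equal to $h$. From now on, assume there is no patch of size $h$.

**Step (ii): There is a patch of size $\gg\ell$.** Let $R$ be the smallest among $h$ and those distances from $x$ to faces that are $\gg\ell$. Suppose there is no patch at $(x,R)$. All near members of $A\cup B$ are live at $(x,\ell)$, so Lemma 5.3(a) gives $\bar B=\bar A+u$. By (B4) and (D1), the cone $\overline{\partial A}$ is invariant under translation by $u$. All its faces are therefore parallel to $u$.

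On the other hand $\bar A\ne\bar B$. So Lemma 5.3(b) provides a class $\mathcal F$ and a face $\rho\in\partial A_{\mathcal F}$ with $\bar\rho$ not parallel to $u$. At scale $\ell$, faces whose blow-ups lie in the same plane are twins. By Lemma 5.3(c), all members of $A$ containing $\rho$ then belong to $\mathcal F$. Hence $\rho\in\partial A$, a contradiction.

**Step (iii): Choice of scale.** Start from the size found in step (ii), and apply the map $r\mapsto\min(r^{1/2},h)$ repeatedly. It reaches $h$ after boundedly many steps, since $h\le\ell^{1/\beta}$. Consequently there is a patch at some $(y,r_0)$, with $\ell\ll r_0\ll h$, such that there is no patch of size $\min(r_0^{1/2},h)$ anywhere.

Consider the finite list consisting of $r_0$, $h$, and those distances from $y$ to faces that lie between them. Let $r$ be the largest member for which there is a patch at $(y,r)$. Then $r\ll h$, and
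$$\text{there is no patch of size }\min(r^{1/2},h). \tag{5.3}$$
Let $R$ be the smallest member of the list that is $\gg r$. Lemma 5.3 applies at $y$ with these scales. The class $\mathcal F$ of the face carrying the patch is live, and $\bar A_{\mathcal F}\ne\bar B_{\mathcal F}$ by (B3). Let $\rho,\sigma,\sigma^*$ be given by parts (b) and (c) of that lemma.

Choose $\xi$ within $O(r)$ of $\pi y$ such that $x'=G_\sigma(\xi)$ is live. The limiting polynomial is nonzero and vanishes on two distinct parallel hyperplanes, so its degree is at least 2. Hence $\beta>2$ and, for some multi-index $\alpha$ with $2\le|\alpha|<\beta$,
$$|\partial^\alpha(G_\sigma-G_{\sigma^*})(\xi)|\asymp\ell r^{-|\alpha|}. \tag{5.4}$$
The left side is bounded, and so $\ell^{1/2}\lesssim r\le\ell^{1/\beta}$.

**Step (iv): A configuration of dimension $j-1$.** Put
$$H'=\min\{H,\ \theta(\ell/r^2)^{1/(\beta-2)}\}.$$
Then $H'\ge h\gg r$, and $(H')^{\beta-|\alpha|}\ll\ell r^{-|\alpha|}$ for $2\le|\alpha|<\beta$. Let $\mathcal C$ be the set of all $\tau\in A\cup B$, near or not, such that
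$$|(G_\tau-G_\sigma)(\xi)|\lesssim\ell+(H')^\beta,\qquad|\partial^\alpha(G_\tau-G_\sigma)(\xi)|\ll\ell r^{-|\alpha|}\quad(2\le|\alpha|<\beta).$$
Thus $\sigma\in\mathcal C$, and $\sigma^*\notin\mathcal C$ by (5.4). We define a set $\mathcal Q'$ of gauges of range $H'$, of two kinds.

First, let $\tau\in\mathcal C$. Gauges in $\mathcal Q$ change by $o(1)$ over distances $O(H^\beta)$, so $G_\tau(\xi)$ is live. For each $q\in\mathcal Q$, include $z\mapsto q\{G_\tau(\pi z)+\zeta\}$, with $|\zeta|\lesssim\ell$ chosen so that its absolute value at $x'$ is $\gtrsim1$.

Secondly, let $\tau\in\mathcal C$ and $\tau^*\in(A\cup B)\setminus\mathcal C$. Some component $p$ of $G_\tau-G_{\tau^*}$ satisfies either $|p(\xi)|\gg\ell+(H')^\beta$, in which case take $\alpha=0$, or $|\partial^\alpha p(\xi)|\gtrsim\ell r^{-|\alpha|}$ for some $\alpha$ with $2\le|\alpha|<\beta$. Include $z\mapsto\partial^\alpha p(\pi z)/|\partial^\alpha p(\xi)|$.

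We claim that
$$(\partial A_{\mathcal C},\ \partial B_{\mathcal C},\ x',\ r,\ H',\ \mathcal Q') \tag{5.5}$$
is a $(j-1)$-configuration. Let $z$ be a live point for (5.5). The gauges of the first kind, together with (P), show that
$$\text{every member of }\mathcal C\text{ is live at }(z,r)\text{ for the original configuration.} \tag{5.6}$$
The gauges of the second kind show that the corresponding lower bound on $|\partial^\alpha p|$ also holds at some point within $O(r)$ of $\pi z$. Expand $p$ about that point. For $r\lesssim r'\lesssim h$ the remainder on a ball of radius $O(r')$ is $\ll\ell$, and so
$$\|\tau-\tau^*\|_{z,r}\gtrsim\ell,\qquad\|\tau-\tau^*\|_{z,r'}\gg\ell\quad(r\ll r'\lesssim h), \tag{5.7}$$
whenever $\tau\in\mathcal C$ and $\tau^*\notin\mathcal C$. In particular, the near members of $\mathcal C$ at $(z,r)$ form a union of live twin classes.

To verify (D1), note that $x'$ is live for (5.5), and hence so is $y$. By Lemma 5.3(c), $\sigma$ is the only member of $A_{\mathcal C}$ containing $\rho$, so $\rho\in\partial A_{\mathcal C}$. By Lemma 5.3(a) and (B4), $\overline{\partial B_{\mathcal C}}=\overline{\partial A_{\mathcal C}}+u$ at $(y,r)$. These two sets differ, since $\bar\rho$ is not parallel to $u$. Blow-ups at $(x',r)$ are translates of those at $(y,r)$, and both chains in (5.5) have empty boundary. This proves (D1).

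To verify (D2), let $z$ be live for (5.5), and let $r\ll r'\lesssim h$. Lemma 5.2(b), (5.6) and (5.7) give $\bar A_{\mathcal C}=\bar B_{\mathcal C}$ at $(z,r')$. By (B4), their boundaries also have equal blow-ups. If $z$ lay on one boundary at distance $D\gg r$ from the other, the choice $r'=\min(D,h)$ would contradict this. The claim is proved.

**Step (v): Lifting the lens.** By the induction hypothesis, (5.5) has a lens. Denote its top faces by $\sigma_{j-1}$ and $\tau_{j-1}$, its first chart by $\Psi_0$, and its displacement by $u(\cdot)$. Let $U_0$ be an open cube whose closure lies in its domain.

Its shortest side $s_{j-1}$ is either $\gtrsim r^{1/2}$, or equal to $\min(H',\theta r^{1/\beta})\ge h$. Take any sequence $t$ in $U_0$, and put $z=G_{\sigma_{j-1}}\Psi_0(t)$. By (5.2) and (5.3), Lemma 5.3 applies at $z$ with scales $r$ and $\min(r^{1/2},h)$. The near faces are those containing $\sigma_{j-1}$ or $\tau_{j-1}$, and we may take the apexes to be $0$ and $u=u(\lim t)$. The vector $u$ is nonzero and its first $j-1$ coordinates vanish, so it is not parallel to $\bar\sigma_{j-1}$.

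Since $\sigma_{j-1}\in\partial A_{\mathcal C}$, it belongs to $\partial A_{\mathcal F}$ for some live class $\mathcal F$ at $(z,r)$. By Lemma 5.3(c), exactly two live members of $A$ contain it. Their blow-ups are the half-planes $\bar\sigma_{j-1}\pm[0,\infty)u$. Let $\sigma_j$ be the face with the plus sign. By Lemma 5.3(a), the other has a twin $\tau_j\in B$, with blow-up $\bar\sigma_{j-1}+(-\infty,1]u$. Thus $\bar\sigma_j$ and $\bar\tau_j$ overlap in a strip. Since $\pi$ is injective on their plane, the $j$th coordinate $u_j$ of $u$ is nonzero.

The faces $\sigma_j$ and $\tau_j$ do not depend on $t$. Indeed, the cone of each near $j$-face contains exactly one ray in the kernel of $\pi_{j-1}$. This ray is independent of $t$, and is different for different faces of the same mesh. The continuous, nonvanishing function $u(\cdot)$ cannot pass from one such ray to another.

Extend the two flags by $\sigma_j$ and $\tau_j$, and put $s_j=r$. Property (L4) follows from step (iii) and the definition of $H'$. Property (L3) holds on $U_0\times\mathbb R$, because the last coordinate of the transition map converges to $t_j-u_j(t)$. It remains to arrange (L1) and (L2). Define
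$$F(t,t_j)=(G_{\tau_j}-G_{\sigma_j})\{\Psi(t,t_j)\}/\ell ,$$
and note that $\Psi(t,t_j)$ is obtained from $\pi z$ by adding $rt_j$ to the last coordinate. Lemma 5.3(c) holds for every sequence $t$. Hence, uniformly on $U_0$,
$$F(t,0)\to0,\qquad F\{t,u_j(t)\}\to0, \tag{5.8}$$
and $\partial^2F/\partial t_j^2$ is bounded for bounded $t_j$.

The components of $(r^2/\ell)\,\partial_j^2(G_{\tau_j}-G_{\sigma_j})$ are gauges of range $H'$, and all sides are at most $H'$. Therefore $\partial^2F/\partial t_j^2$ is almost polynomial jointly in $(t,t_j)$. Being bounded on a cube, it converges to a polynomial. Integrate twice in $t_j$. The two constants of integration are determined by (5.8), since $u_j$ is bounded away from zero. It follows that $F$ converges locally uniformly on $U_0\times\mathbb R$ to a continuous function $F_\infty$, which is polynomial in $t_j$.

Fix $t\in U_0$. Every point within $O(r)$ of $\pi z$ has the form $\Psi\{t+o(1),O(1)\}$. Since the polynomial in Lemma 5.3(c) is nonzero, $F_\infty(t,\cdot)$ is not identically zero. Hence there is an open set on which $F_\infty\ne0$ and $t_j$ lies strictly between $0$ and $u_j(t)$. Over this set the two graphs lie in $\sigma_j$ and $\tau_j$, by (B3).

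Finally, $\sigma_j$ is live at $(z,r)$. So for each $q\in\mathcal Q$ and a suitable $\zeta$, the almost polynomial function $q(G_{\sigma_j}\Psi+\zeta)$ is $\gtrsim1$ in absolute value at a bounded point. By (P), we may shrink the open set so that all the corresponding points are live. This gives (L1) and (L2), and proves Proposition 5.1. ∎

**Remark 5.4.** Suppose $j=m$, and $A$ consists of faces to which $(\mathrm C_A)$ applies. In step (iii), $\sigma$ and $\sigma^*$ have the same limiting tangent plane. By $(\mathrm C_A)$ they have the same Taylor polynomial at a point of $\rho$ within $O(r)$ of $y$. Then $\|\sigma-\sigma^*\|_{y,r}\lesssim r^\beta\ll\ell$, although they are not twins. So in this case step (i) must apply, and the lens has $i=j$.

*5.6. From lenses to cells.* Let $A$ and $B$ be the sets of all local $k$-faces of $K$ and $K'$. Their blow-ups at $(x_0,\delta)$ differ. We first show that, after interchanging the meshes if necessary, there are a flag $\sigma_i\subset\dots\subset\sigma_k$, a chart $\Psi$ and a nonempty open set $U$ such that
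$$G_{\sigma_k}\Psi(t)\in\sigma_k\setminus S'\quad\text{whenever }\lim t\in U. \tag{5.9}$$

*Case 1: $\overline{\partial A}=\overline{\partial B}$ at $(x_0,\delta)$.* This always holds in Model II. Then $(A,B,x_0,\delta,\theta,\emptyset)$ is a configuration of dimension $j=k$. Take a lens for it. The point $G_{\sigma_k}\Psi(t)$ is not in $\tau_k$, by (L2). It is not in any other $k$-face of $K'$, by (5.2) and because $s_k\gg\delta$. This gives (5.9).

*Case 2: $\overline{\partial A}\ne\overline{\partial B}$ at $(x_0,\delta)$.* By the first assertion of Theorem 3.3, $(\partial A,\partial B,x_0,\delta,\theta,\emptyset)$ is a configuration of dimension $j=k-1$. Take a lens for it, with chart $\Psi_0$ and displacement $u$, and blow up at $(G_{\sigma_j}\Psi_0(t),\delta)$.

By (5.2) and (B1), $\bar S=\Gamma$ and $\bar S'=u(t)+\Gamma'$, where $\Gamma$ and $\Gamma'$ are unions of half-planes that do not depend on $t$. The blow-ups of the boundaries are the planes $\bar\sigma_j$ and $\bar\tau_j$ that bound these half-planes. They are distinct and parallel, by (L2) and because all sides are $\gg\delta$. Hence $\bar S\ne\bar S'$, by (B4).

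Fix $t$. By the symmetry of lenses we may assume that $\bar S\not\subset\bar S'$. Then some $k$-face $\sigma_k\supset\sigma_j$ has a relative interior point of its blow-up outside $\bar S'$. Translate this point parallel to $\bar\sigma_j$ until its first $k-1$ coordinates vanish, and call its $k$th coordinate $t_k$. Extend the flag by $\sigma_k$, with $s_k=\delta$. By continuity of $u$ and (B3), (5.9) holds on a neighbourhood of $(t,t_k)$.

*Passage to barycentric coordinates.* Fix $t^*\in U$. Number the vertices of $\sigma_k$ from $0$ to $k$, so that $\sigma_a$ is spanned by vertices $0,\dots,a$ for $a\ge i$. Let $\phi$ be the corresponding chart, and put $\lambda^*=\phi^{-1}G_{\sigma_k}\Psi(t^*)$. Since $\sigma_i$ is local, $\lambda_a^*\ll1$ for $a>i$. We may choose vertex 0 so that $1-\sum\lambda_a^*\gtrsim1$.

Let $M_a(\lambda)$ be the numerator in (5.1), evaluated at $\eta=\pi\phi(\lambda)$. Within $o(1)$ of $\lambda^*$, the derivative of $M$ converges to an invertible matrix $J$. For $a>i$, $M_a$ vanishes on $\sigma_{a-1}$, where $\lambda_a=\dots=\lambda_k=0$. Thus
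$$M_a(\lambda)=\sum_{b\ge a}\{J_{ab}+o(1)\}\lambda_b\qquad(a>i).$$
The matrix $J$ is block triangular, so $J_{aa}\ne0$ for $a>i$. Descending induction on $a$ now gives $\lambda_a^*\lesssim s_a$ for $a>i$.

For small fixed $c_0>0$, the box $\prod_a[\lambda_a^*,\lambda_a^*+c_0s_a]$ lies in $\Delta$. On it, each $M_a/s_a$ is within $Cc_0+o(1)$ of $t_a^*$. For $a>i$ this follows from the last display, and for $a\le i$ from the Lipschitz property of $M$. By (5.9) the image of the box misses $S'$. The box contains a dyadic box $Q$ with sides $2^{-\nu_a}\asymp s_a$. If $i=0$, then every $l_a$ is bounded. It remains to bound $|Q|$ and $w(Q)$.

*The case $i=0$.* By (L4), the integers $b_a=\nu_{a+1}-2\nu_a$ are bounded below. Also
$$\sum_a\nu_a=(2-2^{1-k})\nu_k-\sum_{a<k}(1-2^{-a})b_a,\qquad w(Q)\lesssim1+\sum_{a<k}|b_a|.$$
Hence $|Q|\ge|Q|/w(Q)\gtrsim s_k^{2-2^{1-k}}$. In Case 1, $s_k\gtrsim\delta^{1/2}$ and the bound is $\gtrsim\delta^{1-2^{-j}}$. In Case 2, $s_k=\delta$ and the bound is $\delta\cdot\delta^{1-2^{-j}}$.

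*The case $i\ge1$.* Here $w(Q)\lesssim\log(1/\delta)$. Put $V=s_1\cdots s_j$, $N=j-i$ and $r_p=s_{j+1-p}$ for $0\le p\le N$. Then $r_0=\delta$ and $r_p\gtrsim\delta^{2^{-p}}$. Define
$$e_p=1-2^{-p}+(j-p)2^{-p}/\beta\qquad(0\le p\le j).$$
We claim that
$$V\gtrsim\theta^j\delta^{e},\qquad e=\max_{p<j}e_p. \tag{5.10}$$
If $s_1\ge\theta r_N^{1/\beta}$, then $V\gtrsim\theta^j\delta^{e_N}$. Otherwise (L4) gives $s_1=\theta(r_{p-1}/r_p^2)^{1/(\beta-2)}$ for some $p$ with $1\le p\le N$, and
$$V\gtrsim\theta^j\,r_1\cdots r_{p-1}\;r_p^{\,2-2^{p-N}}\,(r_{p-1}/r_p^2)^{i/(\beta-2)} .$$
The right side is monotone in $r_p$, so it suffices to check the two ends of the range allowed by (L4). At $r_p\asymp r_{p-1}^{1/2}$ it is $\gtrsim\theta^j\delta^{1-2^{-N}}\ge\theta^j\delta^{e_N}$. At $r_p=r_{p-1}^{1/\beta}$, since $2-2^{p-N}\le N-p+1$, it is at least
$$\theta^j\,r_1\cdots r_{p-1}\,r_{p-1}^{(j-p+1)/\beta}\gtrsim\theta^j\delta^{e_{p-1}}.$$
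This proves (5.10).

Now $\beta(1-e_p)=2^{-p}(\beta-j+p)$, which as a function of real $p$ is first strictly increasing and then strictly decreasing. So $e_p<\max(e_0,e_j)$ for $0<p<j$. Therefore either $e=e_0=j/\beta$, or $e<e_j=1-2^{-j}$. In the latter event the strict inequality absorbs the logarithmic weight.

*Conclusion.* For every value of $i$, we have shown that in Case 1
$$|Q|\gtrsim\theta^k\min\big(\delta^{j/\beta},\delta^{1-2^{-j}}\big),\qquad\frac{|Q|}{w(Q)}\gtrsim\theta^k\min\Big\{\frac{\delta^{j/\beta}}{\log(1/\delta)},\ \delta^{1-2^{-j}}\Big\},$$
and that in Case 2 the same bounds hold with an extra factor $\delta$.

In Model II, and in Case 2 of Model I, we have $j=m$, and these bounds are (3.2) with $c\gtrsim\theta^k$. If $(\mathrm C_A)$ holds, Remark 5.4 lets us take $i=j$. Then $V=\theta^j\delta^{j/\beta}$, and the second entry of each minimum is not needed. In Case 1 of Model I, both exponents $k/\beta$ and $1-2^{-k}$ are at most $\kappa_1$, so (3.2) holds even without $\delta^{\kappa_2}$.

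Since $\theta^k\gg\epsilon$, we have the required contradiction for both versions of (3.2). Theorem 3.3 is proved.

*5.7. Derivation of Theorem 3.1.* Let $K$ be the true mesh. By $(\mathrm C_K)$ and $(\mathrm C_f)$, a cell $\phi(Q)$ of $K$ is empty with probability at most $\exp(-cn|Q|)$.

For given integers $N$ and $w$, the number of cells with $|Q|=2^{-N}$ and $w(Q)=w$ is at most $C^w$. Indeed, if the first entry in (2.1) is the smaller, then $N=w-1$ and each chart has at most $(N+1)^k2^N$ such cells. Otherwise the numbers $l_a$ and $\nu_{a+1}-2\nu_a$ have at most $(2w+1)^{2k}$ possible values, and together with $N$ they determine $Q$. Hence, for $t$ exceeding a constant,
$$P\{n\Lambda(K)>t\}\le\sum_{w\ge1}C^w\sum_{N:\,n2^{-N}>tw}\exp(-cn2^{-N})\le C\exp(-ct). \tag{5.11}$$
Thus every moment of $T=\max\{1,n\Lambda(K)\}$ is bounded, uniformly over the model.

Put $\delta=d_H(\widehat S,S)$, and apply Theorem 3.3 to $K$ and $\widehat K$. Both supports contain $\mathcal X$, so a cell of either mesh that misses the other support is empty. Since $\Lambda(\widehat K)\le\Lambda(K)$,
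$$c\min\big\{\delta^{\kappa_1}/\log(2+1/\delta),\ \delta^{\kappa_2}\big\}\le\Lambda(K)\le T/n .$$
Either $\delta\le n^{-1/\kappa_1}$, or $\log(2+1/\delta)\le C\log n$. In both cases
$$\delta\le C\big\{(Tn^{-1}\log n)^{1/\kappa_1}+(T/n)^{1/\kappa_2}\big\},$$
and under $(\mathrm C_A)$ the second term is absent. Taking expectations gives (3.1). The bound for boundaries follows from the first assertion of Theorem 3.3. ∎
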